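# SUBOPTIMAL SOLUTIONS TO QUADRATIC TEAM PROBLEMS WITH PIECEWISE AFFINE DETERMINISTIC INFORMATION: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static teams with scalar box-constrained decisions and a quadratic utility are investigated. The cost matrix is fixed and has a positive diagonal, and all data are rational. The information is a piecewise affine function of a uniform state, with marginal densities bounded away from zero. The cost matrices are completely classified according to whether strategies made up of $k$ basis functions always admit a computable error bound. Suppose that each irreducible block is positive semidefinite or acquires nonpositive off-diagonal entries after sign changes. Then sinusoidal, sigmoidal, and Gaussian bases achieve a loss $O(1/\ln k)$, and the value of the team is computable. For every other matrix, an instance with prices of either sign is constructed that has optimal strategies, a noncomputable value, and a loss that eventually exceeds every computable sequence decreasing to zero. The lower bound holds for arbitrary ridge and product functions. The same behavior is obtained for two decision makers and a polynomial utility, under the concavity and interiority assumptions of Gnecco, Sanguineti, and Gaggero. Hence their assumption of a joint density cannot be dropped, even if their rate $k^{-1/2}$ is replaced by an arbitrary computable one.

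**Key words.** deterministic information structure, team utility, suboptimal solutions, variable-basis approximation, model complexity, computability, optimal production in a firm

**AMS subject classifications.** 90B50, 90C15, 90C20, 90C60, 91A12, 41A46, 03D35

## 1. Introduction

A static team consists of *decision makers (DMs)* who share a utility function but act on different information about a random state of the world. Optimal strategies are seldom available in closed form. So one restricts the search to parametrized families and asks how many parameters a given accuracy requires.

Gnecco, Sanguineti, and Gaggero [9] gave an answer for *stochastic information structures*, in which the state and the observations have a smooth, positive joint density. They assumed a sufficiently smooth utility, interior best responses, and strong concavity in each decision separately. They proved that $k$ sinusoidal, sigmoidal, or Gaussian basis functions lose $O(k^{-1/2})$ of the value of the team, and they applied this estimate to production in a multidivisional firm with quadratic costs. Their model leaves out *deterministic information structures*, in which each observation is a function of the state.

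Without a density, quantized strategies remain asymptotically optimal, as shown by Saldi, Yüksel, and Linder [16], but their theorem provides no rate. The classical negative results [15, 18] concern NP-hardness and do not exclude good rates of approximation. Undecidability is known for the approximate value of games with entangled players [11, 19] and for exact inequalities between densities of linear patterns [12]. These works do not tell which quadratic teams admit an error bound.

We address this question for the firm of [9] with $n$ divisions, prices of either sign, and rational piecewise affine information (Assumption D1 below). Our objectives are the following:

- (i) determining the cost matrices for which a computable rate always exists, and giving an explicit rate for them;
- (ii) constructing, for each remaining matrix, one instance on which no computable rate holds;
- (iii) showing that, for polynomial utilities, the assumptions of [9] other than the joint density do not prevent this behavior.

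Several ingredients are borrowed. The upper bound combines the convex extension of submodular functions [2] with smoothing and accelerated gradient methods [3, 14]. The lower bound uses the Davis–Putnam–Robinson–Matiyasevich theorem [8], the linearity test [5] with its Fourier analysis [4], and a standard quadratization [6]. Encoding a Diophantine witness by rotations of the circle, checked by linearity tests, appears in [19] for finite tables and entangled provers. Expressing one cost function through others comes from valued constraint satisfaction [7], where a dichotomy between polynomial time and NP-hardness holds for finite domains [17]. Here we need a single functional that treats all inputs of a Turing machine at once and has an exactly known, attained maximum. We also need a bound on what $k$ unrestricted basis functions can earn in it.

Section 2 states the problem and the assumptions. Sections 3 and 4 give the results on the value of the team and on suboptimal strategies, respectively. Section 5 applies them to firms with identical divisions, and section 6 discusses their scope. Section 7 contains the proofs.

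## 2. Problem formulation

We use the following setting.

- $x\in X$ is the *state of the world*.
- $y_i\in Y_i\subset\mathbb R^{d_i}$ is the *information* of DM $i$, for $i=1,\dots,n$.
- $s_i:Y_i\to A_i$ is its *strategy*, a Borel function with values in a compact interval.
- $u(x,a_1,\dots,a_n)$ is the *team utility function*.

**Problem TO (team optimization).** *Maximize $v(s)\triangleq\mathbb E\{u(x,s_1(y_1),\dots,s_n(y_n))\}$ over all $n$-tuples $s$ of strategies.*

The *value of the team* is $V\triangleq\sup_s v(s)$, and the *loss* of $s$ is $V-v(s)$. The assumptions of [9] can be summarized as follows.

- A1: the sets are compact, the $Y_i$ and $A_i$ are convex bodies, $u$ is smooth, and $(x,y_1,\dots,y_n)$ has a smooth positive density.
- A2: $u$ is strongly concave in each $a_i$ separately, with a uniform constant.
- A3: each DM has an interior best response, whatever its information and the strategies of the others.
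- A4: the sets $A_i$ are boxes.

We replace A1 with the next assumption.

**Assumption D1.** The state is uniform on $X=[0,1]^{d_0}$, which is partitioned, up to a null set, into finitely many rational polytopes, called *cells*. On each cell:

- $y_i=\eta_i(x)\in Y_i=[0,1]^{d_i}$ is a rational affine map with surjective linear part;
- $u$ is a polynomial in the decisions whose coefficients are rational affine functions of $x$.

The density $\rho_i$ of each $y_i$ is bounded away from zero on $Y_i$.

Our main subject is the $n$-division form of the production problem in [9]. We measure production from a nominal level, and we allow the net prices $p(x)\in\mathbb R^n$ to have either sign.

**Problem OPMF (optimal production in a multidivisional firm).** *Given a rational symmetric matrix $C=(c_{ij})$ with positive diagonal, solve Problem TO with $A_i=[-1,1]$ and*
$$u(x,a)=p(x)\cdot a-\tfrac12a^TCa .$$

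Assumptions A2 and A4 hold automatically for this problem. Join two divisions $i\ne j$ by an edge when $c_{ij}\ne0$. A connected component of this graph is *balanced* if there are signs $\epsilon_i\in\{-1,1\}$ such that $\epsilon_i\epsilon_jc_{ij}\le0$ for all $i\neq j$ in it.

DEFINITION 2.1. *The matrix $C$ is* tame *if each connected component is balanced or has a positive semidefinite principal submatrix. Otherwise, $C$ is* wild.

## 3. The value of the team

A real number is *computable* if some algorithm approximates it to any prescribed accuracy. An instance satisfying Assumption D1 is described by finitely many rational numbers. The next theorem tells exactly when the cost matrix guarantees that its value is computable.

THEOREM 3.1. (i) *If $C$ is tame, then every instance of Problem OPMF with cost matrix $C$ that satisfies Assumption D1 has a computable value.*

(ii) *If $C$ is wild, then some such instance has optimal strategies and a noncomputable value.*

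## 4. Accuracies of suboptimal strategies

As in [9], we consider strategies of the form
$$s_i=\operatorname{Prj}_{A_i}(H_1+\dots+H_k),\tag{1}$$
where $\operatorname{Prj}_{A_i}$ is the projection onto $A_i$. In the three families of [9], the terms are multiples of, respectively,
$$\prod_r\cos(\omega_ry_r+\theta_r),\qquad \sigma(\langle w,y\rangle+b),\qquad e^{-\|y-t\|^2/b},$$
with adjustable parameters and a fixed bounded Borel sigmoid $\sigma$.

THEOREM 4.1. *Let $C$ be tame and let Problem OPMF satisfy Assumption D1. For each of the three families there is a constant $K$, depending on the instance, such that for every $k\ge2$ some $n$-tuple of strategies* (1) *has loss at most $K/\ln k$. If $C$ is positive semidefinite, the bound improves to $K/(\ln k)^2$.*

The lower bounds hold for a larger family. A *$k$-term sum* is a sum of $k$ real Borel functions, each of which is either a ridge function $h(\langle w,y\rangle)$ or a product $\prod_rh_r(y_r)$. The univariate functions are arbitrary and may differ from term to term. We denote by $S_i^{(k)}$ the set of strategies (1) obtained from $k$-term sums. It contains the three families above.

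For a partial computable function $\tau$ from positive integers to positive integers, with domain $\mathcal D$, let
$$\Omega\triangleq\sum_{j\in\mathcal D}2^{-j},\qquad \Omega_k\triangleq\sum_{j\in\mathcal D,\ \tau(j)<k}2^{-j}.$$
For example, $\tau(j)$ may be the running time of the $j$th Turing machine. Then $\Omega-\Omega_k$ is the weight of the machines that halt but need at least $k$ steps.

THEOREM 4.2. *Let $C$ be wild and let $\tau$ be partial computable. There exist an instance of Problem OPMF with cost matrix $C$ satisfying Assumption D1, a division $i_0$, and rationals $v_0$ and $\gamma>0$ with the following properties.*

(i) *Optimal strategies exist and $V=v_0+\gamma\Omega$.*

(ii) *For every $k$ and every $n$-tuple $s$ with $s_{i_0}\in S_{i_0}^{(k)}$,*
$$V-v(s)\ge\gamma(\Omega-\Omega_k).$$

Only one division is restricted in (ii). A single choice of $\tau$ rules out all computable rates at once.

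COROLLARY 4.3. *For every wild $C$, one instance from Theorem 4.2 has a noncomputable value and the following property. For every computable nonincreasing sequence of positive rationals $\delta_k\to0$ and all sufficiently large $k$, every $s$ with $s_{i_0}\in S_{i_0}^{(k)}$ has loss at least $\delta_k$.*

These instances violate Assumption A3 (see section 6.1). With a polynomial utility, A3 can be retained and two DMs suffice.

THEOREM 4.4. *For every partial computable $\tau$ there is an instance of Problem TO with $n=2$, $A_1=A_2=[-2,2]$, and a utility of degree at most six in $(a_1,a_2)$, which satisfies Assumptions D1 and A2–A4. It has optimal strategies, its value is $\Omega$, and every pair with $s_1\in S_1^{(k)}$ has loss at least $\Omega-\Omega_k$. For a suitable $\tau$, the conclusions of Corollary 4.3 hold with $i_0=1$.*

## 5. Application example: A firm with identical divisions

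Let $c_{ii}=1$. Let $c_{ij}=c$, a rational number, on the edges of a connected graph with $n\ge2$ vertices, and let $c_{ij}=0$ elsewhere. Denote by $\lambda_{\min}$ the least eigenvalue of the adjacency matrix.

PROPOSITION 5.1. *This cost matrix is wild iff the graph is not bipartite and $c>1/|\lambda_{\min}|$.*

**Instance A.** If $n\ge3$ and all pairs of divisions interact, the threshold is $c=1$. For every $c\le1$, Theorem 4.1 applies to all prices and information structures satisfying D1. For every $c>1$, some of them admit no computable rate.

**Instance B.** Take $c=0.15$, the coefficient used in the simulations of [9]. Consider two groups of seven divisions, each division interacting with all those in the other group. The graph is bipartite, so $C$ is tame. Now add one interaction within a group. This creates a triangle, and the vector equal to $1$ on one group and $-1$ on the other gives $a^TCa=14-0.3\cdot48<0$. Hence the matrix becomes wild.

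## 6. Discussion

### 6.1. The roles of interiority and of the joint density

In Problem OPMF, Assumption A3 forces $\sum_{j\ne i}|c_{ij}|<c_{ii}$. Indeed, the unconstrained best responses to the two constant profiles $\pm(\operatorname{sign}c_{ij})_{j\ne i}$ differ by $2\sum_{j\ne i}|c_{ij}|/c_{ii}$, and both must lie in $(-1,1)$. So A3 excludes wild matrices.

Theorem 4.4 shows that this protection does not extend to polynomial utilities. After its closed cells are translated apart, the utility and the information maps of that instance are smooth on a neighborhood of a compact state set. Among A1–A4, only the existence of the joint density then fails.

### 6.2. Quantized strategies

A strategy that is constant on the cubes of side $1/R$ is a sum of $R^{d_i}$ products of univariate functions. So Corollary 4.3 also shows that the convergence of quantized strategies proved in [16] admits no computable rate on uniform grids. This happens already for one quadratic team with three members.

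### 6.3. Limitations

We do not claim that the rates in Theorem 4.1 are sharp. The information vectors in the lower bounds have a fixed but large dimension, which depends on a Diophantine representation. The classification under scalar observations, or under positive prices, is not settled here.

## 7. Proofs

We write $\{\lambda\}$ for the fractional part of $\lambda$, taken componentwise, and $|\lambda|_{\mathbb T}$ for the distance from $\lambda$ to the nearest integer. The letter $K$ denotes positive constants that may depend on the instance, but not on strategies, on $k$, or on iteration counts.

*Proof of Theorems 4.1 and 3.1(i).* The utility is a sum over the connected components, so we may assume that there is only one.

*Step 1: A concave formulation.* We define a bounded closed convex subset $\mathcal A$ of a Hilbert space $\mathcal H$ and a concave function $U(x,\cdot)$ on $\mathcal H^n$. If $C$ is positive semidefinite, take $\mathcal H=\mathbb R$, $\mathcal A=[-1,1]$, and $U=u$.

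In the balanced case, change signs so that $c_{ij}\le0$ for $i\ne j$, and put $a_i=2\alpha_i-1$. Then
$$u=u_0(x)+\sum_i\int_0^{\alpha_i}h_i(x,r)\,dr+\sum_{i<j}4|c_{ij}|\alpha_i\alpha_j,$$
with $h_i$ affine in $(x,r)$ on each cell. Let $\mathcal A\subset\mathcal H=L^2(0,1)$ consist of the nonincreasing functions with values in $[0,1]$, and let
$$U(x,\varphi)\triangleq u_0(x)+\sum_i\int_0^1h_i(x,r)\varphi_i(r)\,dr+\sum_{i<j}4|c_{ij}|\iint\min\{\varphi_i(r),\varphi_j(r')\}\,dr\,dr'.$$

For $\varphi_i=\mathbf 1_{[0,\alpha_i)}$ this equals $u$. For general $\varphi\in\mathcal A^n$, it is the average over $\lambda\in(0,1)$ of the values of $u$ at $\alpha_i=\operatorname{meas}\{r:\varphi_i(r)>\lambda\}$. Thus the team with utility $U$ also has value $V$. A suitable common $\lambda$ converts its strategies into ordinary ones without loss, and this conversion preserves constancy on grid cubes.

*Step 2: An iteration.* Fix $N\ge1$. In the balanced case, write $\min\{\alpha,\beta\}=(\alpha+\beta-|\alpha-\beta|)/2$ and replace $|\alpha-\beta|$ by $((\alpha-\beta)^2+N^{-2})^{1/2}$. This gives a concave $\tilde U$ within $K/N$ of $U$, whose gradient has Lipschitz constant $L=KN$. In the semidefinite case, take $\tilde U=U$ and $L=K$. We may assume $L\ge1$.

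On $\prod_iL^2(Y_i,\rho_i;\mathcal H)$, the functional $\mathbb E\tilde U$ is concave and has the $L$-Lipschitz gradient $(\mathbb E\{\nabla_i\tilde U\mid y_i\})_i$. Starting from zero, apply the accelerated projected gradient method
$$\psi^t=\varphi^t+\beta_t(\varphi^t-\varphi^{t-1}),\qquad \varphi_i^{t+1}=\operatorname{Prj}_{\mathcal A}\big(\psi_i^t+L^{-1}\mathbb E\{\nabla_i\tilde U(x,\psi^t)\mid y_i\}\big),$$
with its standard coefficients $\beta_t\in[0,1]$. After $N$ steps, the error is at most $2L/(N+1)^2$ times the squared diameter of the feasible set [3, Theorem 4.4]. The proof of that bound applies unchanged in Hilbert spaces. Hence $\varphi^N$ has loss at most $K\varepsilon_N$ for $U$, where $\varepsilon_N=1/N$ in the balanced case and $\varepsilon_N=1/N^2$ in the semidefinite case.

*Step 3: Regularity of the iterates.* For a bounded function $g$ on a cube, extended by zero, let
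$$[g]\triangleq\sup_{h\ne0}\|h\|^{-1}\int\|g(y+h)-g(y)\|\,dy .$$
For a cell $P$ we have $[\mathbf 1_P]<\infty$, and the image under $\eta_j$ of Lebesgue measure on $P$ has a bounded density. Therefore $[\mathbf 1_P\cdot g\circ\eta_j]\le K([g]+\|g\|_\infty)$.

If $F$ is supported in $P$, then the density of the image of $F\,dx$ under $\eta_i$ has seminorm at most $K[F]$. Indeed, a translation of $y_i$ lifts to a translation of $x$ of comparable length, and taking images does not increase $L^1$ norms. In particular $[\rho_i]<\infty$, and $[1/\rho_i]<\infty$ because $\rho_i$ is bounded below. Summing over cells and dividing by $\rho_i$ gives, for bounded $F$ on $X$,
$$[\mathbb E\{F\mid y_i\}]\le K([F]+\|F\|_\infty).$$

The maps $\operatorname{Prj}_{\mathcal A}$ and $L^{-1}\nabla\tilde U(x,\cdot)$ are 1-Lipschitz. The latter depends on $x$ only through an additive piecewise affine term, and all the functions involved are uniformly bounded. So $[\varphi^{t+1}]\le K(1+[\varphi^t]+[\varphi^{t-1}])$, where seminorms are summed over the DMs. It follows that $[\varphi^N]\le K^N$.

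*Step 4: Conclusion.* Averaging $\varphi^N$ over the cubes of side $1/R$ changes it by at most $K[\varphi^N]/R$ in $L^1$. Take $R=K_0^N$ with a large integer $K_0$. Since $U$ is Lipschitz on $\mathcal A^n$, Step 1 gives ordinary strategies that are constant on these cubes and have loss at most $K\varepsilon_N$.

The best value among such strategies is the maximum of a rational quadratic polynomial over a box, which can be computed to any accuracy. Fixing $K_0$ and an integer bound for $K$ gives an algorithm for $V$. This proves Theorem 3.1(i).

Mollify these step functions at scale $R^{-2}$. The $L^1$ error is at most $K/R$, and the $\mathcal C^m$ norm is at most $KR^{2m}$. For each of the three families and a suitable $m$, the proof of [9, Theorem 4.3] approximates any $g\in\mathcal C^m(Y_i)$ by $k$ terms with $L^2$ error at most $K\|g\|_{\mathcal C^m}k^{-1/2}$. Projection onto $[-1,1]$ does not increase the error. So $k\ge R^{4m+2}$ terms give loss at most $K\varepsilon_N$. Taking $N$ proportional to $\ln k$ proves Theorem 4.1. □

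The lower bounds require five lemmas. For a Borel function $\varphi:[0,1)^d\to\mathbb R$ and independent uniform points $\xi,\xi'$, let $\partial\varphi\triangleq\varphi(\xi)+\varphi(\xi')-\varphi(\{\xi+\xi'\})$.

LEMMA 7.1. (i) *There is $\nu\in\mathbb Z^d$ such that $\mathbb E\cos2\pi(\varphi(\xi)-\nu\cdot\xi)\ge\mathbb E\cos2\pi\partial\varphi$.*

(ii) *If $\mathbb E\cos2\pi\theta\,\partial\varphi\ge1-\epsilon\ge3/4$ for all $\theta\in[0,\theta_0]$, then $\mathbb E\cos2\pi\theta\varphi(\xi)\ge1-\epsilon$ for all such $\theta$.*

*Proof.* For $h=e^{2\pi i\varphi}$ we have $\mathbb E\cos2\pi\partial\varphi=\sum_\nu|\hat h(\nu)|^2\operatorname{Re}\hat h(\nu)$ and $\sum_\nu|\hat h(\nu)|^2=1$. This gives (i).

For (ii), let $h_\theta=e^{2\pi i\theta\varphi}$. The sets $\{\theta:\operatorname{Re}\hat h_\theta(\nu)>1/\sqrt2\}$, $\nu\in\mathbb Z^d$, are open in $[0,\theta_0]$. They are disjoint by Parseval's identity and cover the interval by (i). The set with $\nu=0$ contains $\theta=0$, so it is the whole interval. Hence the frequency supplied by (i) is always zero. □

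Call a function on a cube *$k$-simple* if it is an average of indicators $\mathbf 1[H>\lambda]$ over a jointly measurable family of $k$-term sums $H$ and levels $\lambda$. Fixing, rescaling, or averaging over coordinates preserves this property.

Let $M_k\triangleq300(2\cdot10^5k)^k$. For a positive integer $e$, let $\mathrm{rad}_e(z)=1$ if $\{2^ez\}\ge1/2$, and let $\mathrm{rad}_e(z)=-1$ otherwise. For uniform $z$, these are independent fair signs.

LEMMA 7.2. *Let $W\subset[0,1)^2$ be a Borel set. Let $e$ be a positive-integer-valued Borel function on $W$ such that $e(\xi)\ne e(\tilde\xi)$ whenever $\|\xi-\tilde\xi\|_\infty\ge100/M_k$. Then every $k$-simple $f$ on $[0,1)^3$ satisfies*
$$\int_W\int_0^1f(\xi,z)\,\mathrm{rad}_{e(\xi)}(z)\,dz\,d\xi\le\tfrac1{10}.$$

*Proof.* By linearity, assume $f=\mathbf 1[H_1+\dots+H_k>\lambda]$. Let $\Theta(\xi)$ be the inner integral, extended by zero outside $W$.

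If $H_q$ is a ridge function, choose a unit vector $b_q\in\mathbb R^2$ along which $H_q(\cdot,z)$ is constant for every $z$. Otherwise choose any unit vector $b_q$. Put $L=10^5k$ and
$$Z_0\triangleq\Big\{\sum_{q=1}^ki_q(2L)^{-q}b_q:\ i_q\in\{0,\dots,L-1\}\Big\}.$$
Since $(L-1)/(2L-1)<1/2$, these $N=L^k$ points lie within distance $1/2$ of the origin. For the same reason, their mutual Euclidean distances are at least $(2L)^{-k}/2$. So their distances in the maximum norm are at least $100/M_k$.

Fix $\xi_0$ and let $Z=(\xi_0+Z_0)\cap W$. On $Z$, a ridge term $H_q(\cdot,z)$ is independent of the index $i_q$, and a product term is a multiple of a fixed function. Therefore all the restrictions of $\sum_qH_q(\cdot,z)-\lambda$ to $Z$ lie in one linear space of dimension at most $D\triangleq2kL^{k-1}$.

The positivity sets of this space have VC dimension at most $D$. By Sauer's lemma, $f(\cdot,z)$ takes at most $\exp(D(1+\ln(N/D)))$ patterns on $Z$ [1, Chapter 3]. Massart's lemma [13, Chapter 3] states that the expected maximal inner product of independent fair signs with $M$ vectors of norm at most $\sqrt N$ is at most $\sqrt{2N\ln M}$. The exponents $e(\xi)$, $\xi\in Z$, are distinct, so
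$$\frac1N\sum_{\zeta\in Z_0}\Theta(\xi_0+\zeta)\le\Big(\frac{2D}N\Big(1+\ln\frac ND\Big)\Big)^{1/2}<\frac1{40},$$
because $D/N=2\cdot10^{-5}$. The left-hand side vanishes outside a square of area 4, and its integral over $\xi_0$ equals $\int\Theta$. □

Now let $t,w,w',z,z'\in[0,1)$ and $\xi,\xi'\in[0,1)^2$ be independent and uniform. Define the binary *carries*
$$\kappa_0=\lfloor2t\rfloor,\qquad\kappa_i=\lfloor\xi_i+\xi_i'\rfloor\ \ (i=1,2),\qquad\kappa_3=\lfloor w+w'\rfloor,$$
and the points
$$\begin{aligned}r_1&=(t,\xi,w),&r_2&=(t,\xi,w'),&r_3&=(t,\xi,\{w+w'\}),\\ r_4&=(t,\xi',w),&r_5&=(t,\{\xi+\xi'\},w),&r_6&=(\{2t\},\xi,w).\end{aligned}$$
Let $q_h=(r_h,z)$ for $h\le6$, $q_7=(r_1,z')$, and $q_8=(r_1,\{z+z'\})$. Each $q_h$ is uniform on $[0,1)^5$.

LEMMA 7.3. *For every partial computable $\tau$ there are an integer $m$ and a rational polynomial $P$ such that the functional*
$$\Psi(f)\triangleq\mathbb E\,P(\kappa,z,f(q_1),\dots,f(q_8)),$$
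*defined on Borel maps $f:[0,1)^5\to[0,1]^m$, attains its maximum, which equals $\Omega$. Moreover, there is a distinguished component $f_G$ such that $\Psi(f)\le\Omega_k$ whenever $f_G$ is $k$-simple.*

*Proof. Step 1: Conditions on integer tables.* Fix a computable injection $\mathrm{code}$ from $\mathbb Z^2$ into the positive integers. Let $\mathcal R$ be the set of $(\ell,b,M,g_1,g_2,G)\in\mathbb Z^6$ such that either $b=0$ or
$$\ell\in\mathcal D,\qquad M=M_{\tau(\ell)},\qquad G=2^{\mathrm{code}(g_1,g_2)}.$$
This set is computably enumerable, hence Diophantine [8]. Introducing variables for intermediate results, we obtain a finite system of equations of the forms
$$N_\alpha=1,\qquad N_\alpha+N_\beta=N_\gamma,\qquad N_\alpha N_\beta=N_\gamma,$$
whose integer solutions $N$ project onto $\mathcal R$ in the first six coordinates.

A *table* is a Borel map $F:[0,1)^4\to\mathbb Z^m$. Its components are those of $N$, together with a pair $(U,\hat U)$ for each product equation. A superscript $h$ denotes evaluation at $r_h$. Consider the following conditions.

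- (T1) $N^1=N^2$, and $N^1$ satisfies the linear equations of the system.
- (T2) For each product equation there is $e\in\{0,1\}$ such that
$$U^1+U^2-U^3=\kappa_3N_\beta^1-e,\qquad\hat U^1+\hat U^2-\hat U^3=\kappa_3N_\gamma^1-eN_\alpha^1.$$
- (T3) $(\ell,b,M)^1=(\ell,b,M)^4$.
- (T4) $g_i^1+g_i^4-g_i^5-\kappa_iM^1\in\{0,-1\}$ for $i=1,2$.
- (T5) $\ell^1=1+(1-\kappa_0)\ell^6$.

Let $\mathcal E$ be the finite set of joint choices in (T2) and (T4). The conditions hold iff, for some $e\in\mathcal E$, finitely many expressions $L_{e,\nu}(\kappa;F^1,\dots,F^6,1)$ all vanish. These are linear forms in $(F^1,\dots,F^6,1)$ whose integer coefficients are affine in $\kappa$. Let the integer $J\ge3$ bound the sum of the absolute coefficients of each form.

*Step 2: The polynomial.* Put $\Phi(\lambda)=\prod_{i=-J}^J(\lambda-i)^2$. On $[-J,J]$ we have $|\lambda|_{\mathbb T}^2/K\le\Phi(\lambda)\le K|\lambda|_{\mathbb T}^2$. Index the components of $f$ like those of $F$, and define
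$$T\triangleq\sum_{\mu=1}^m\Phi\big(f_\mu(q_1)+f_\mu(q_7)-f_\mu(q_8)\big)+\prod_{e\in\mathcal E}\sum_\nu\Phi\big(L_{e,\nu}(\kappa;f(q_1),\dots,f(q_6),z)\big),$$
$$\psi\triangleq\frac{2\Phi(z)\Phi(f_b(q_1))-\Phi(f_b(q_1))^2}{\int_0^1\Phi^2},\qquad P\triangleq\psi-\Gamma T.$$
The integer $\Gamma$ is fixed in Step 8.

*Step 3: The value $\Omega$ is attained.* Let $j(t)=j$ on $[2^{-j},2^{1-j})$, and set $\ell=j(t)$. If $\ell\notin\mathcal D$, set $b=M=g_1=g_2=G=0$. Otherwise set
$$b=1,\qquad M=M_{\tau(\ell)},\qquad g_i=\lfloor M\xi_i\rfloor,\qquad G=2^{\mathrm{code}(g_1,g_2)}.$$
Extend each such tuple to a fixed solution $N$. For each product equation, put $U=\lfloor N_\beta w\rfloor$ and $\hat U=N_\alpha U$.

For every integer $I$,
$$\lfloor Iw\rfloor+\lfloor Iw'\rfloor-\lfloor I\{w+w'\}\rfloor-I\kappa_3=-\lfloor\{Iw\}+\{Iw'\}\rfloor\in\{0,-1\}.$$
This gives (T2) and, applied to $\xi_i$ and $\xi_i'$, also (T4). The other conditions are immediate.

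Take $f(r,z)=\{zF(r)\}$. Then $T=0$. Moreover, $\psi=\Phi(z)^2/\int_0^1\Phi^2$ when $j(t)\in\mathcal D$, and $\psi=0$ otherwise. Hence $\Psi(f)=\Omega$.

*Step 4: Decoding an arbitrary $f$.* Let $\bar T=\mathbb ET$. Apply Lemma 7.1(i) to each $f_\mu(r,\cdot)$, and let $F_\mu(r)$ be the first admissible frequency in a fixed enumeration of $\mathbb Z$. This defines a table. Since $8|\lambda|_{\mathbb T}^2\le1-\cos2\pi\lambda\le2\pi^2|\lambda|_{\mathbb T}^2$, the error
$$\mathrm{err}(r)\triangleq\sum_\mu\int_0^1|f_\mu(r,z)-zF_\mu(r)|_{\mathbb T}^2\,dz$$
has mean at most $K\bar T$.

Let $\delta$ be the probability that $F$ violates at least one of (T1)–(T5). We claim that $\delta\le K\bar T$.

Fix $(t,\xi,\xi',w,w')$ at which a violation occurs. For every $e\in\mathcal E$, some form takes a nonzero integer value $I_e$, and $zI_e$ is uniform modulo 1. Put $\epsilon=1/(8|\mathcal E|)$. By the union bound, with probability at least $1/2$ over $z$ we have $|zI_e|_{\mathbb T}\ge2\epsilon$ for all $e$. On this event there are two possibilities:

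- $|f_\mu(q_h)-zF_\mu^h|_{\mathbb T}\ge\epsilon/J$ for some $\mu$ and some $h\le6$;
- every factor of the product in $T$ is at least $\epsilon^2/K$.

By Markov's inequality, each possibility has unconditional probability at most $K\bar T$. The claim follows.

*Step 5: The table solves the Diophantine system.* Fix $(t,\xi)$ at which the conditional probability $\delta'$ of a violation is at most $1/16$. The vectors $N^1$ and $N^2$ are conditionally independent and identically distributed. They coincide with probability at least $1-\delta'$, so some value $\bar N$ has probability at least $1-\delta'$. Thus, with probability at least $7/8$, all the conditions hold and $N^1=\bar N$. In particular, $\bar N$ satisfies the linear equations.

For a product equation, let
$$\Delta=\bar N_\gamma-\bar N_\alpha\bar N_\beta,\qquad\varphi(w)=\hat U(t,\xi,w)-\bar N_\alpha U(t,\xi,w)-\Delta w.$$
By (T2), $\partial\varphi=0$ with probability at least $7/8$. Lemma 7.1(ii) with $\theta_0=1$ gives $\mathbb E\cos2\pi\varphi\ge3/4$. But $\cos2\pi\varphi(w)=\cos2\pi\Delta w$, whose mean is zero unless $\Delta=0$. So $\bar N$ solves the whole system. Averaging over $(t,\xi)$, including the points with $\delta'>1/16$, yields
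$$\Pr\{(\ell,b,M,g_1,g_2,G)^1\notin\mathcal R\}\le16\delta.\tag{2}$$

*Step 6: The table reads the right input.* Let $E\subset[0,1)^4$ be the set on which $\ell\ne j(t)$. If $r_1\in E$ and (T5) holds, then $\kappa_0=0$ and $r_6\in E$. The latter event has probability $\operatorname{meas}(E)/2$. Hence $\operatorname{meas}(E)\le\delta+\operatorname{meas}(E)/2$, that is,
$$\Pr\{\ell^1\ne j(t)\}\le2\delta.\tag{3}$$

*Step 7: Where $b$ can be nonzero.* Let $\mathcal B$ be the union of four events: a violation of the conditions, the events in (2) and (3), and $\mathrm{err}(r_1)>10^{-6}$. Then $\Pr(\mathcal B)\le K\bar T$. Call $(t,w)$ *good* if $\Pr(\mathcal B\mid t,w)\le1/100$.

Fix a good $(t,w)$. By (T3), the triple $(\ell,b,M)$ equals a constant $(\bar\ell,\bar b,\bar M)$ outside a set of $\xi$ of measure at most $\Pr(\mathcal B\mid t,w)$. Suppose that $\bar b\ne0$. Outside a set of $\xi$ of measure at most $1/50$, the triple has this value and none of the last three events defining $\mathcal B$ occurs. Consequently $j(t)\in\mathcal D$ and $\bar M=M_{\tau(j(t))}$, and for these $\xi$,
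$$G=2^{\mathrm{code}(g_1,g_2)},\qquad\mathrm{err}(t,\xi,w)\le10^{-6}.\tag{4}$$

We claim that if $f_G$ is $k$-simple, then also $\tau(j(t))<k$. Suppose not. Adding zero terms, we may assume that $k=\tau(j(t))$.

Let $\varphi_i(\xi)=g_i(t,\xi,w)-M_k\xi_i$. By (T4), $|\partial\varphi_i|\le1$ with probability at least $49/50$. So Lemma 7.1(ii) applies with $\theta_0=1/100$ and $\epsilon=1/20>1/25+2\pi^2\theta_0^2$. Averaging its conclusion over $\theta\in[0,\theta_0]$ gives
$$\mathbb E\Big\{1-\frac{\sin2\pi\theta_0\varphi_i}{2\pi\theta_0\varphi_i}\Big\}\le\frac1{20}.$$
The integrand is nonnegative and exceeds $1/2$ when $|\varphi_i|\ge50$. Hence $\Pr\{|\varphi_i|\ge50\}\le1/10$.

Let $W$ be the set on which (4) holds and $|\varphi_1|,|\varphi_2|<50$. Its measure exceeds $1/2$. Two points of $W$ at distance at least $100/M_k$ in the maximum norm have different pairs $(g_1,g_2)$. So $e=\mathrm{code}(g_1,g_2)$ satisfies the hypothesis of Lemma 7.2.

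Fix $\xi\in W$. By (4), $|f_G-Gz|_{\mathbb T}<0.01$ outside a set of $z$ of measure at most $0.01$. Also, $0.01<\{Gz\}<0.99$ outside a set of measure $0.02$. Since $f_G\in[0,1]$, we obtain $\int_0^1|f_G-\{Gz\}|\,dz\le0.04$. On the other hand, $\int_0^1\{Gz\}\,\mathrm{rad}_{e(\xi)}(z)\,dz=1/4$. Thus the double integral in Lemma 7.2 exceeds $0.21/2>1/10$. This contradiction proves the claim.

*Step 8: Conclusion.* The pair $(t,w)$ fails to be good with probability at most $100\Pr(\mathcal B)$. By Step 7,
$$\Pr\{b^1\ne0\}\le\Omega+101\Pr(\mathcal B)\le\Omega+K\bar T,$$
and $\Omega$ can be replaced by $\Omega_k$ if $f_G$ is $k$-simple.

We always have $\psi\le\Phi(z)^2/\int_0^1\Phi^2$, and this bound has mean 1 over $z$. When $b^1=0$, we use instead $\psi\le K|f_b(q_1)|_{\mathbb T}^2$, whose mean over $z$ is at most $K\,\mathrm{err}(r_1)$. So $\mathbb E\psi\le\Pr\{b^1\ne0\}+K\bar T$. None of the constants depends on $\Gamma$, $f$, or $k$. Hence a sufficiently large $\Gamma$ gives both upper bounds. □

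LEMMA 7.4. *For every partial computable $\tau$ there are a dimension $d$, finitely many unknown functions $\sigma_1,\sigma_2,\dots:[0,1)^d\to[-1,1]$, and an expression $Q$ with the following properties. Here $(\omega,\omega')$ is uniform on $[0,1)^d\times[0,1)^{d-6}$.*

(i) *$Q$ has finitely many variables. Each is the value of an unknown function at a uniformly distributed point, which is a piecewise rational affine function of $(\omega,\omega')$.*

(ii) *$Q$ is a rational linear combination of products of two distinct variables, plus an affine function of the variables. The coefficients of the latter are rational and constant on the pieces of a rational polyhedral partition in $\omega$.*

(iii) *The maximum of $\mathbb EQ$ is $\Omega$. It is attained by $\pm1$-valued functions for which all the variables depend on $\omega$ only.*

(iv) *If $(1+\sigma_1)/2$ is $k$-simple, then $\mathbb EQ\le\Omega_k$.*

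*Proof.* Apply the identity $-X_1\cdots X_r=-1+\sum_i(1-X_i)X_1\cdots X_{i-1}$ to the monomials of $P$ with negative coefficients. This gives
$$P=\lambda_0+\sum_\alpha\lambda_\alpha\prod_{i=1}^DX_{\alpha,i},$$
with rational coefficients and $\lambda_\alpha>0$ in the sum. Each factor is $1$, an argument of $P$, or one minus an argument of $P$.

Let $\omega=(t,\xi,\xi',w,w',z,z',\zeta_1,\dots,\zeta_D)$, so that $d=9+D$. Introduce unknown functions $B_\mu,E_\alpha:[0,1)^d\to[0,1]$. In the factor $X_{\alpha,i}$, replace the argument $f_\mu(q_h)$ by $B_\mu(q_h,\zeta_i,\omega')$ and the argument $z$ by $\mathbf 1[\zeta_i<z]$. Call the result $\tilde X_{\alpha,i}$, and put
$$Q\triangleq\lambda_0+\sum_\alpha\lambda_\alpha E_\alpha(\omega)\Big(1-\sum_{i=1}^D(1-\tilde X_{\alpha,i})\Big).$$
Write each unknown function as $(1+\sigma)/2$, with $\sigma_1$ corresponding to $B_G$. Then (i) and (ii) hold.

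Let $f_\mu(q)=\iint B_\mu(q,\zeta,\omega')\,d\zeta\,d\omega'$. First average $Q$ over $\omega'$. Next use the inequality
$$E\Big(1-\sum_i(1-X_i)\Big)\le\prod_iX_i\qquad\text{for }E,X_i\in[0,1].$$
Finally, average over the independent $\zeta_i$. This gives $\mathbb EQ\le\Psi(f)$.

For any $f$, equality holds with $B_\mu=\mathbf 1[\zeta<f_\mu(q)]$ and $E_\alpha=\prod_i\tilde X_{\alpha,i}$. If $B_G$ is $k$-simple, so is $f_G$. Thus (iii) and (iv) follow from Lemma 7.3. □

It remains to realize $Q$ with a given cost matrix. We consider variables in $[-1,1]$, each having a *type* in $\{1,\dots,n\}$. A *local profit* is an expression $p_S\cdot a_S-\frac12a_S^TC_Sa_S$. Here $S$ is a nonempty set of divisions, $C_S$ is the corresponding principal submatrix, and $a_S$ lists one variable of each type in $S$.

Call a function of typed variables *expressible* if it is the maximum, over finitely many auxiliary typed variables, of a positive rational combination of local profits with zero prices. We also require that a maximizer depend linearly on the original variables. Positive rational combinations of expressible functions are expressible.

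LEMMA 7.5. *If $C$ is wild, there is a type $i_0$ such that $\pm a^2$ and $\pm aa'$ are expressible for variables $a,a'$ of type $i_0$.*

*Proof.* Taking $S=\{i\}$ expresses $-a^2$ for every type $i$. Fix a component that is neither balanced nor positive semidefinite.

*The function $a^2$.* Within this component, choose an inclusion-minimal set $S$ such that $C_S$ is not positive semidefinite. By minimality, an eigenvector $\bar a$ with negative eigenvalue has no zero coordinate. Therefore $\bar a_j(C_S\bar a)_j<0$ for all $j\in S$. These strict inequalities persist for a nearby rational vector, which we normalize so that $\bar a_{i_0}=\|\bar a\|_\infty=1$ for some $i_0$.

For each $j\ne i_0$, add the positive rational $-(C_S\bar a)_j/\bar a_j$ to the $j$th diagonal entry of $C_S$, and call the result $C'$. Then $(C'\bar a)_j=0$ for $j\ne i_0$, and $(C'\bar a)_{i_0}<0$. Write $a_S=a\bar a+r$ with $r_{i_0}=0$. We obtain
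$$-a_S^TC'a_S=|(C'\bar a)_{i_0}|\,a^2-r^TC'r .$$
The left-hand side is a positive combination of local profits, and $r^TC'r\ge0$ by the minimality of $S$. The choice $r=0$ lies in the box. So $a^2$ is expressible for type $i_0$.

*The functions $\pm aa'$.* Take a closed walk $i_0,i_1,\dots,i_l=i_0$ in the component, with $l\ge2$. Attach to its successive vertices the variables $a,b_1,\dots,b_{l-1},a'$. Add the local profits of its $l$ edges and the term $-\frac\lambda2\sum_hb_h^2$.

The Hessian with respect to $b$ is $-T$, where $T$ is tridiagonal. For large rational $\lambda$, the matrix $T$ is positive definite. The unconstrained maximizer is then linear in $(a,a')$ with coefficients $O(1/\lambda)$, so it lies in the box. By the cofactor formula for the corner entry of $T^{-1}$, the maximum equals
$$\alpha a^2+\alpha'a'^2+\frac{\prod_{h=1}^l(-c_{i_{h-1}i_h})}{\det T}\,aa'$$
with rational $\alpha,\alpha'$. The two squares can be canceled, since $\pm a^2$ are expressible.

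A walk along one edge and back makes the product in the numerator positive. An unbalanced component contains a cycle on which that product is negative [10]. Walking from $i_0$ to this cycle, around it, and back along the same path gives the other sign. □

*Proof of Theorem 4.2.* Take $Q$ from Lemma 7.4 and give all its variables the type $i_0$. Write each linear term $h(\omega)a$ as the local profit $h(\omega)a-\frac12c_{i_0i_0}a^2$ plus the expressible function $\frac12c_{i_0i_0}a^2$. By allowing $h=0$, we ensure that every unknown function occurs. Lemma 7.5 then gives
$$Q=Q_0(\omega)+\max_{\text{auxiliary variables}}\ \sum_\mu\lambda_\mu u_\mu .\tag{5}$$
Here the $u_\mu$ are finitely many local profits, with sets of divisions $S_\mu$, and the $\lambda_\mu$ are positive rationals. The prices and $Q_0$ are rational and piecewise constant in $\omega$. We regard each auxiliary variable as the value at $\omega$ of a new unknown function of the corresponding type.

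Let $\gamma=1/\sum_\mu\lambda_\mu$. The state is $x=(\omega,\omega',\theta)$, where the uniform coordinate $\theta$ selects the index $\mu$ with probability $\gamma\lambda_\mu$. Division $i$ is *active* if $i\in S_\mu$ and *idle* otherwise.

Cut $Y_i=[0,1]^d$ along the first coordinate into equal slabs, one for each unknown function of type $i$. Include one more slab if $i$ is ever idle. Identify each slab with the cube by rescaling that coordinate. A strategy of division $i$ thus specifies all the unknown functions of type $i$. The information and the prices are as follows.

- An active division observes the point at which its variable in $u_\mu$ is evaluated, placed in the slab of the corresponding function. Its price is the one in $u_\mu$ plus $\sum_{j\notin S_\mu}c_{ij}$.
- An idle division observes $\omega$, placed in its extra slab. Its price is $\sum_j|c_{ij}|$.

The density of $y_i$ is a positive constant on each slab, and Assumption D1 holds.

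For an idle division, $\partial u/\partial a_i\ge0$ on the whole box. So setting all strategies to 1 on the extra slabs never decreases $v$. After this change, $u$ equals $u_\mu$ plus a rational constant depending on $\mu$. By (5), there is a rational $v_0$ such that
$$v(s)\le v_0+\gamma\,\mathbb EQ,$$
where $Q$ is evaluated at the functions $\sigma_1,\sigma_2,\dots$ specified by $s_{i_0}$.

For the functions in Lemma 7.4(iii), the maximizing auxiliary variables depend on $\omega$ only. They therefore define admissible strategies, and equality holds. This proves (i).

If $s_{i_0}\in S_{i_0}^{(k)}$, then $\sigma_1=\operatorname{Prj}_{[-1,1]}H$ for some $k$-term sum $H$. Hence
$$\frac{1+\sigma_1}2=\frac12\int_{-1}^1\mathbf 1[H>\lambda]\,d\lambda$$
is $k$-simple, and Lemma 7.4(iv) gives (ii). □

*Proof of Corollary 4.3 and Theorem 3.1(ii).* Let $\phi_0,\phi_1,\dots$ be an effective enumeration of the partial computable functions. Put $\tau(j)=\phi_e(j)$, where $2^e$ is the largest power of 2 dividing $j$.

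Suppose that $\mathcal D$ were decidable. Then the function equal to $\tau+1$ on $\mathcal D$ and to 1 elsewhere would be some total $\phi_e$. This gives the contradiction $\tau(2^e)=\tau(2^e)+1$. So $\mathcal D$ is undecidable. Since the binary digits of $\Omega$ record $\mathcal D$, neither $\Omega$ nor $v_0+\gamma\Omega$ is computable.

Given $(\delta_k)$, the function $j\mapsto\min\{k:\delta_k\le4^{-j}\}$ is total, computable, nondecreasing, and unbounded. Call it $\phi_e$. It agrees with $\tau$ on an arithmetic progression with difference $\Delta=2^{e+1}$.

For large $k$, let $j$ be the first term of this progression with $\phi_e(j)\ge k$. Then $\phi_e(j-\Delta)<k$, and $j\to\infty$ as $k\to\infty$. So for all sufficiently large $k$,
$$\delta_k\le4^{\Delta-j}\le\gamma2^{-j}\le\gamma(\Omega-\Omega_k).$$
The conclusion follows from Theorem 4.2. □

*Proof of Theorem 4.4.* Place the unknown functions of Lemma 7.4 in equal slabs of one cube, so that they form a single function $\sigma$. Allow linear terms with zero coefficients, so that every slab is used.

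Choose one of the linear or bilinear terms of $Q$ uniformly at random. Let $\eta,\eta'$ be the points at which its variables are evaluated, with $\eta'=\eta$ for a linear term, and exchange them with probability $1/2$. Then $\eta$ and $\eta'$ have the same law. There are rational piecewise constant coefficients $h_0,\dots,h_3$ such that
$$\mathbb EQ=\mathbb E\,I(\sigma(\eta),\sigma(\eta')),\qquad I(a,a')\triangleq h_0+h_1a+h_2a'+h_3aa'.$$

Let $\chi\in\{0,1\}$ be an independent fair bit. Set $y_1=\eta$. Set $y_2=\eta'$ if $\chi=0$ and $y_2=\eta$ if $\chi=1$. Generating the discrete choices from one additional uniform coordinate gives an information structure as in D1. With $\beta(a)\triangleq(3a-a^3)/2$ and positive integers $\Gamma_1,\Gamma_2$, define
$$u\triangleq2(1-\chi)\,I(\beta(a_1),\beta(a_2))-\Gamma_1\sum_{i=1}^2(a_i^2-1)^2-\Gamma_2(a_1^2+a_2^2-4\chi a_1a_2).$$
Taking expectations gives
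$$v(s_1,s_2)=\mathbb E\,I\big(\beta(s_1(\eta)),\beta(s_2(\eta'))\big)-\Gamma_1\sum_{i=1}^2\mathbb E(s_i(\eta)^2-1)^2-\Gamma_2\,\mathbb E(s_1(\eta)-s_2(\eta))^2 .$$

Let $\operatorname{sgn}a=1$ for $a>0$ and $\operatorname{sgn}a=-1$ otherwise. For $a,a'\in[-2,2]$,
$$|\beta(a)-\operatorname{sgn}a|\le(a^2-1)^2,\qquad|\beta(a')-\beta(a)|\le(a^2-1)^2+4(a-a')^2 .$$
The first bound follows from $\beta(a)-1=-(a-1)^2(a+2)/2$ and symmetry. The second follows from Taylor's formula, since $\beta'(a)=\frac32(1-a^2)$ and $|\beta''|\le6$.

So, for all sufficiently large $\Gamma_1$ and $\Gamma_2$, the quantity $v(s_1,s_2)$ is at most $\mathbb EQ$ evaluated at $\sigma=\operatorname{sgn}s_1$. Equality holds when $s_1=s_2$ is $\pm1$-valued. If $s_1\in S_1^{(k)}$, then $(1+\operatorname{sgn}s_1)/2$ is $k$-simple on each slab. Lemma 7.4 now gives the statements on the value, its attainment, and the loss.

To check A3, note that $\chi$ is independent of each $y_i$. Consider the derivative at $a_i=2$ of the conditional expected utility given $y_i$. The three terms of $u$ contribute, respectively, at most $K$, exactly $-24\Gamma_1$, and
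$$-\Gamma_2\big(4-4\,\mathbb E\{\chi a_{3-i}\mid y_i\}\big)\le0 .$$
For large $\Gamma_1$ the derivative is therefore negative, whatever $\Gamma_2$ is. Similarly, it is positive at $a_i=-2$. So all best responses are interior.

Finally, with $\Gamma_1$ fixed, a large $\Gamma_2$ makes $\partial^2u/\partial a_i^2\le-1$, which gives A2. Assumption A4 is clear. The last assertion follows with the function $\tau$ from the preceding proof. □

*Proof of Proposition 5.1.* For $c\le0$ every component is balanced. For $c>0$, the matrix is balanced iff the graph is bipartite, and it is positive semidefinite iff $1+c\lambda_{\min}\ge0$. □
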